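# Differentially Private Summation with a Dimension-Free Number of Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonne, Su, and Vadhan showed that the sum of $n$ vectors in $\{0,1\}^d$ can be released with $\varepsilon$-differential privacy, and error independent of $n$, using $\log_2 d+O(1)$ random bits in expectation. They proved a matching lower bound when the privacy parameters and the failure probability are polynomially small in $d$, and asked what happens for constant $\varepsilon$. We show that the dependence on the dimension then disappears: for every $\varepsilon\le 1$, pure $\varepsilon$-differential privacy with error independent of $n$ is achievable with $O(\log(2/\varepsilon))$ random bits in expectation. The error is $\mathrm{poly}(d/\varepsilon)$ for histograms and $2^d\,\mathrm{poly}(d/\varepsilon)$ for arbitrary rows. We make no claim about running time.

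Together with a new lower bound, this determines the expected randomness complexity of $(\varepsilon,\delta)$-private summation with error independent of $n$. For $\varepsilon\le1$ it is $\log\min\{d,1/\varepsilon^2,1/\delta\}$, up to multiplicative and additive constants. The construction also colors $\mathbb Z^d$ with $O(\lambda^{10})$ colors, a number independent of $d$, so that monochromatic paths with $\ell_1$ steps of length at most $\lambda$ have diameter $\mathrm{poly}(d\lambda)$. This answers a question of Dranishnikov and Sapir.

## 1 Introduction

A differentially private algorithm [DMNS06] must be randomized, and in large deployments the supply of random bits is an engineering concern [GL20]. Canonne, Su, and Vadhan [CSV25] asked how many bits are really needed. Their test case was *summation*: given a dataset $x$ with rows $x_1,\dots,x_n\in\{0,1\}^d$, privately estimate $\mathrm{sum}(x)=\sum_i x_i$ to within $\alpha$ in the $\ell_\infty$ norm, with probability at least $1-\beta$.

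Write $R(M)$ for the expected number of random bits that a mechanism $M$ uses on its worst input. Logarithms are to base 2. They constructed an $\varepsilon$-differentially private ($\varepsilon$-DP) mechanism with $R(M)\le\log d+O(1)$ and error independent of $n$. They also proved that every $(\varepsilon,\delta)$-DP mechanism with $\alpha\le n/2-1$ has $R(M)\ge\log d-O(1)$, provided that
$$\varepsilon\le 1/d,\qquad \delta\le 1/(6d^2),\qquad \beta<1/d.$$
They left open whether fewer bits suffice when $\varepsilon$ and $\beta$ are constants.

There is a natural reason to expect that they do not. Every partition of $\mathbb R^d$ into cells of bounded diameter has arbitrarily small balls that meet $d+1$ cells [WDPRV22]. Near such a place, a private mechanism seems obliged to spread its output over $d+1$ answers.

**Our results.** We show that for constant $\varepsilon$, a constant number of random bits is enough in every dimension.

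**Theorem 1.1** (Informal; see Corollary 3.2). *For every $d$ and $\varepsilon\in(0,1]$ there is an $\varepsilon$-DP mechanism $M$ for summation, in the unbounded DP setting, with*
$$R(M)=O(\log(2/\varepsilon)).$$
*For every $\beta\in(0,1]$ it is $(\alpha,\beta)$-accurate with $\alpha=\mathrm{poly}(d/\varepsilon)\cdot(2^d+\log(1/\beta))$. For histograms, where each row contains at most one 1, the term $2^d$ can be replaced by $1$.*

More generally, rows with at most $s$ ones can be summed with polynomial error using $O(\log(2s/\varepsilon))$ bits. For arbitrary rows our error is exponential in $d$. It does not depend on $n$, however, so on large datasets it meets the accuracy requirement of the lower bound in [CSV25]. At constant $\varepsilon$, therefore, that lower bound cannot be replaced by any function of $d$ tending to infinity.

The logarithmic dependence on $1/\varepsilon$ is necessary.

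**Theorem 1.2** (Informal; see Corollary 5.2). *Let $\varepsilon\in(0,1]$, $\delta\in[0,1]$, and*
$$K=\min\{d,\ 1/\varepsilon^2,\ 1/\delta\}.$$
*Every $(\varepsilon,\delta)$-DP mechanism in the bounded DP setting that is $(\alpha,\beta)$-accurate for summation with $\alpha<n/2$ has $R(M)\ge(1-\beta)\log K-12$.*

In particular, the bound $\log d-O(1)$ of [CSV25] remains true for $\varepsilon\le1/\sqrt d$, $\delta\le1/d$, and $\beta\le1/\log d$. Each of the three terms in $K$ has a corresponding upper bound, which gives the following characterization.

**Corollary 1.3.** *Let $\varepsilon\in(0,1]$ and $\delta\in[0,1]$. Consider the $(\varepsilon,\delta)$-DP mechanisms for summation, in the bounded DP setting, that are $(\alpha,1/2)$-accurate on datasets of all sizes for some $\alpha$ independent of $n$. The infimum of $R(M)$ over these mechanisms lies between $\frac12\log K-12$ and $O(1+\log K)$.*

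For this class of mechanisms, order $\log d$ bits are needed exactly when both $\varepsilon$ and $\delta$ are polynomially small in $d$.

**Connection to geometry.** The geometry behind Theorem 1.1 is that of the integer lattice with the $\ell_1$ metric. In a coloring of $\mathbb Z^d$, a *$\lambda$-cluster* is a maximal set of points of one color that is connected by steps of $\ell_1$ length at most $\lambda$. How many colors are needed to make the $\lambda$-clusters uniformly bounded?

For $\lambda=1$, coloring by parity uses two colors. For $\lambda\ge d$, the Hex theorem forces $d+1$. Dranishnikov and Sapir [DS11, Question 3.9] asked how the number grows with $d$ when $\lambda=2$, and in particular whether it is bounded. It is, and the same holds at every fixed scale.

**Theorem 1.4.** *For all integers $d,\lambda\ge1$, the lattice $\mathbb Z^d$ has a coloring with $O(\lambda^{10})$ colors in which every $\lambda$-cluster has diameter at most $(2d\lambda)^{O(1)}$. The implied constants are absolute.*

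The diameter has to grow with $d$. Indeed, Panov and Moore showed that no finite coloring of $\bigoplus^\infty\mathbb Z$ has uniformly bounded 2-clusters [DS11, Theorem 3.8].

**Related work.** Ghentiyala [Ghe26] gave a polynomial-time mechanism with guarantees close to those of [CSV25]. Ghentiyala, Kamath, Kumar, and Manurangsi [GKKM26] achieved the optimal pure-DP error $O(d/\varepsilon)$ with $O(\log d)$ bits, and again raised the question of lower bounds for larger $\varepsilon$. They run the exponential mechanism [MT07] on the distances to the cells of a partition that is secluded at many scales, and we borrow this as our last step. Kalinin and Pagh [KP26] study a model with both public and private randomness. The mechanisms in these works see the data only through its sum, whereas ours uses more of the dataset when rows are dense.

Our lower bound combines two known ideas. One is the use of topology to force many equally likely outputs, as in work on replicability [CMY23; DPVV23]. The other is the bound of McGregor et al. [MMPRTV10] on the information that a private output carries about independent bits. For statistical tasks with $T$ users, Hopkins and Moran [HM25] relate randomness complexity to global stability when $\varepsilon\lesssim1/\sqrt{T\log T}$ and $\delta\lesssim1/T$. The conditions in Theorem 1.2 do not involve the number of users.

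**Overview of the proofs.** We first turn the dataset into many slightly different estimates of its sum, rounded at staggered thresholds, so that one row affects only one estimate. Any one of these *copies* would give an accurate answer. Each copy can be rounded by $d+1$ shifted grids, at least one of which is unaffected by a large number of changes to that copy.

The main step trades this large stability radius for a smaller number of rounding rules. The copies vote for a rule that works for them. We select a rule that received a vote, and then a copy for which that rule works or nearly works. Both selections are made from integer vectors that move slowly in $\ell_1$. We show that a selection among $m$ items can be made stable at radius $r$ with only $\mathrm{poly}(r,\log m)$ rules.

Consequently, $r^{40}$ rules that are stable at radius $r^4$ can be traded for $r^{10}$ rules that are stable at radius $r$. The conclusion has the same form as the hypothesis, so the step can be repeated with no accumulating loss, until no trace of $d$ remains. The intermediate stages control the final rounding map at the larger radii, which is what pure privacy requires.

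For the lower bound, Lebesgue's covering theorem gives a product distribution on $k$ bits of the dataset under which the output has entropy about $\log k$. The data account for only $O(k(\varepsilon^2+\delta))$ of this entropy. The rest must come from the mechanism's coins.

**Directions for future work.** We do not know whether a constant number of bits is compatible with polynomial error for arbitrary rows, or with near-optimal error for histograms. The constant in Theorem 1.1 is large, and it is natural to ask whether $(2+o(1))\log(1/\varepsilon)$ bits suffice uniformly in $d$. Finally, our selection rules come from the probabilistic method, and an efficient construction would be of interest.

## 2 Preliminaries

### 2.1 Differential Privacy

A dataset is a finite sequence of rows from a set $\mathcal X\subseteq\{0,1\}^d$. In *unbounded* DP, two datasets are adjacent if they differ by inserting or deleting a row. In *bounded* DP, they are adjacent if they differ by replacing a row. A mechanism $M$ is *$(\varepsilon,\delta)$-DP* if
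$$\Pr[M(x)\in S]\le e^\varepsilon\Pr[M(x')\in S]+\delta$$
for all adjacent $x,x'$ and all events $S$. It is *$\varepsilon$-DP* if this holds with $\delta=0$. It is *$(\alpha,\beta)$-accurate* if $\Pr[\|M(x)-\mathrm{sum}(x)\|_\infty>\alpha]\le\beta$ for every $x$.

### 2.2 Randomness Complexity

Mechanisms have access to independent fair coins. As in [CSV25], $R(M)$ is the supremum over inputs of the expected number of tosses, and no bound is placed on computation. We use the standard relation between coins and the Shannon entropy $H$.

**Lemma 2.1** ([KY76]; see [CT06, Section 5.11]). *Sampling a discrete random variable $Y$ exactly takes at least $H(Y)$ fair coins in expectation, and can be done with at most $H(Y)+2$.*

### 2.3 Atlases and Covers

In Sections 3 and 4, all metrics are integer-valued and are denoted by $D$. A power $X^P$ of a metric space carries the metric $D(y,y')=\sum_c D(y_c,y'_c)$. We write $\mathbb Z^d_\infty$ for $\mathbb Z^d$ with the $\ell_\infty$ metric.

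**Definition 2.2.** An *$(m,r)$-atlas* on $X$ is a family of at most $m$ partial functions on $X$, called *charts*, such that:

1. every point of $X$ is in the domain of some chart;
2. if $x,x'$ are in the domain of a chart $g$ and $D(x,x')\le r$, then $g(x)=g(x')$.

Our starting point is the classical family of shifted grids.

**Lemma 2.3.** *For all integers $d,r\ge1$, the space $\mathbb Z^d_\infty$ has a $(d+1,r)$-atlas whose charts take values in $\mathbb Z^d$ and satisfy $\|g(z)-z\|_\infty\le(d+1)r$.*

*Proof.* Put $W=(d+1)r$. For $a\in\{0,\dots,d\}$, the domain of $g_a$ consists of the points with no coordinate in $[ar,(a+1)r)$ modulo $W$. On this domain, let
$$g_a(z)_i=ar+W\lfloor(z_i-ar)/W\rfloor.$$
Each coordinate of a point excludes one value of $a$, so some value remains. If $g_a(z)\ne g_a(z')$, then in some coordinate $z$ and $z'$ have $r$ excluded integers strictly between them. Hence $\|z-z'\|_\infty>r$. ∎

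The lower bound uses the following theorem.

**Theorem 2.4** (Lebesgue's covering theorem; see [HW41, Chapter IV]). *If a $k$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite facets, then some point belongs to at least $k+1$ of the sets.*

## 3 Upper bounds for summation

We treat sparse and dense rows together by writing each row as a short sum of vectors from a dictionary $E$.

**Theorem 3.1.** *Let $\mathcal X,E\subseteq\{0,1\}^d$ and $s\in[d]$, and suppose that every element of $\mathcal X$ is a sum of at most $s$ elements of $E$. For every $\varepsilon\in(0,1]$ there is a mechanism $M:\mathcal X^*\to\mathbb Z^d$ that is $\varepsilon$-DP in the unbounded setting and has*
$$R(M)=O(\log(2s/\varepsilon)).$$
*For every $\beta\in(0,1]$ it is $(\alpha,\beta)$-accurate with*
$$\alpha=(2d/\varepsilon)^{O(1)}\cdot\big(|E|+\log(2/\beta)\big).$$
*The implied constants are absolute.*

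For arbitrary rows, split the coordinates into $s$ groups of size at most $\lceil d/s\rceil$, and let $E$ consist of the vectors supported in one group. For sparse rows, let $E$ be the standard basis. These choices give the following corollary, whose case $s=1$ is Theorem 1.1.

**Corollary 3.2.** *Let $s\in[d]$ and $\varepsilon\in(0,1]$. Summation can be performed with unbounded $\varepsilon$-DP and $R(M)=O(\log(2s/\varepsilon))$, with the following error for every $\beta\in(0,1]$:*

1. *$(2d/\varepsilon)^{O(1)}(2^{\lceil d/s\rceil}+\log(2/\beta))$ for arbitrary rows in $\{0,1\}^d$;*
2. *$(2d/\varepsilon)^{O(1)}\log(2/\beta)$ for rows with at most $s$ ones.*

The geometric input is the next theorem, which we prove in Section 4. It gives a way to round one of many points so that the answer has few possible values under small perturbations.

**Theorem 3.3.** *There is an absolute constant $C$ such that, for all integers $d,T\ge1$, there are positive integers $P,\rho\le(2dT)^C$ and a map $F:(\mathbb Z^d_\infty)^P\to\mathbb Z^d$ with the following properties.*

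1. *For every $y$ there is an index $c$ with $\|F(y)-y_c\|_\infty\le\rho$.*
2. *For every integer $0\le t\le T$, the map $F$ takes at most $C(t+1)^{100}$ values on each ball of radius $t$.*

*Proof of Theorem 3.1.* Put $\gamma=\varepsilon/(2s)$ and $T=\lceil d/\gamma\rceil^4$. Take $P,\rho,F$ from Theorem 3.3.

*Staggered copies.* Fix a decomposition of each possible row into at most $s$ elements of $E$. Let $h_v(x)$ count the occurrences of $v\in E$ in the decompositions of the rows of $x$. Define $y(x)\in(\mathbb Z^d_\infty)^P$ by
$$y_c(x)=\sum_{v\in E}\Big\lfloor\frac{h_v(x)+c}{P}\Big\rfloor\, v,\qquad c=0,\dots,P-1.\tag{1}$$
A unit change in one $h_v$ changes exactly one of the floors, and so moves a single $y_c$ by $\pm v$. Therefore
$$D(y(x),y(x'))\le s\ \text{ for adjacent }x,x',\qquad \|Py_c(x)-\mathrm{sum}(x)\|_\infty\le P|E|\ \text{ for all }c.\tag{2}$$

*The mechanism.* For $u$ in the range of $F$, let $\Delta_u(x)$ be the distance from $y(x)$ to $F^{-1}(u)$. Let
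$$Z_x(\eta)=\sum_u e^{-\eta\Delta_u(x)}.$$
The mechanism draws $U$ with $\Pr[U=u]=e^{-\gamma\Delta_u(x)}/Z_x(\gamma)$ and outputs $PU$. The term $u=F(y(x))$ shows that $Z_x(\gamma)\ge1$. We claim that
$$Z_x(\gamma/2)=O(\gamma^{-101}),\tag{3}$$
which shows in particular that the distribution is well defined.

Let $\nu(t)$ be the number of values of $F$ on the ball of radius $t$ about $y(x)$. Then $Z_x(\gamma/2)\le\sum_{t\ge0}\nu(t)e^{-\gamma t/2}$. By property 2, the terms with $t\le T$ contribute $O(\gamma^{-101})$.

For $t>T$, property 1 gives $\nu(t)\le P(2t+2\rho+1)^d$. In this range $P,\rho\le t^{O(1)}$ and $d\le\gamma t^{1/4}$. Since $\gamma\le1$,
$$\ln\nu(t)\le O(\gamma t^{1/4}\ln t)\le\gamma t/4+O(1).$$
These terms therefore contribute $O(1/\gamma)$, which proves (3).

*Privacy.* By (2), each $\Delta_u$ changes by at most $s$ between adjacent datasets. Each weight, and hence also $Z_x(\gamma)$, changes by a factor of at most $e^{\gamma s}$. Each probability changes by a factor of at most $e^{2\gamma s}=e^\varepsilon$.

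*Accuracy.* Since $Z_x(\gamma)\ge1$,
$$\Pr[\Delta_U(x)\ge t]\le e^{-\gamma t/2}Z_x(\gamma/2).\tag{4}$$
So with probability at least $1-\beta$ we have $\Delta_U(x)=O(\gamma^{-1}\log(1/(\gamma\beta)))$. Apply property 1 at a point of $F^{-1}(U)$ nearest to $y(x)$. It gives an index $c$ with $\|U-y_c(x)\|_\infty\le\rho+\Delta_U(x)$. By (2), the error is at most $P(|E|+\rho+\Delta_U(x))$, which has the stated form.

*Randomness.* We compute entropy in nats. The mean $\mu=\mathbb E\,\Delta_U(x)$ is finite by (4), and
$$H(U)=\gamma\mu+\ln Z_x(\gamma)\ge\gamma\mu.$$
Entropy is at most the cross-entropy with any other distribution. Using the distribution proportional to $e^{-\gamma\Delta_u(x)/2}$, we get
$$H(U)\le\gamma\mu/2+\ln Z_x(\gamma/2)\le H(U)/2+\ln Z_x(\gamma/2).$$
Thus $H(U)\le2\ln Z_x(\gamma/2)=O(\log(1/\gamma))$ by (3). Sampling $U$ as in Lemma 2.1 completes the proof. ∎

When $\delta>0$, the staggered copies alone give a dimension-free bound.

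**Proposition 3.4.** *For $\delta\in(0,1]$ there is an unbounded $(0,\delta)$-DP mechanism for summation that always uses $\lceil\log(1/\delta)\rceil$ random bits and always has error at most $2^{d+1}/\delta$.*

*Proof.* Use (1) with $E=\{0,1\}^d$, $s=1$, and $P=2^{\lceil\log(1/\delta)\rceil}$. Output $Py_c(x)$ for a uniformly random $c$. The outputs on adjacent datasets differ for at most one value of $c$, which has probability $1/P\le\delta$. The error bound follows from (2). ∎

## 4 Dimension-free atlases

This section proves Theorems 3.3 and 1.4. The basic tool selects a positive coordinate of a vector in a stable way. We defer its proof to the end of the section.

**Lemma 4.1** (Selection). *Let $m,r\ge1$ be integers and $\ell=10+\lceil\log(mr)\rceil$. There are integers $q=O(r^2\ell^3)$ and $k=O(r^4\ell^5)$ such that the space*
$$\{z\in\mathbb Z_{\ge0}^m:\ \max_i z_i\ge q\},$$
*with the $\ell_1$ metric, has a $(k,r)$-atlas whose charts take values in $[m]$ and satisfy $z_{g(z)}\ge1$.*

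The next lemma is the step that removes the dimension.

**Lemma 4.2** (Reduction). *There is an absolute integer constant $r_*\ge8$ with the following property. Let $r\ge r_*$ be an integer and $B=r^{43}$. If $X$ has an $(r^{40},r^4)$-atlas $\mathcal A$, then $X^B$ has an $(r^{10},r)$-atlas $\mathcal A'$.*

*Moreover, whenever $g'\in\mathcal A'$ is defined at $y$, there are $g\in\mathcal A$, $c\in[B]$, and $p\in\operatorname{dom}g$ with $D(p,y_c)\le r^3$ and $g'(y)=g(p)$.*

*Proof.* Let $g_1,\dots,g_m$ be the charts of $\mathcal A$, where $m\le r^{40}$, and let $A_1,\dots,A_m$ be their domains. Apply Lemma 4.1 at radius $2r$, once in dimension $m$ and once in dimension $B$. Call the resulting atlases $\mathcal S$ and $\mathcal T$. In both cases $\ell=O(\log r)$. So if $r_*$ is large enough, each atlas has at most $r^5$ charts and covers all nonnegative integer vectors whose maximum is at least $r^3$.

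For $y\in X^B$, let each component $y_c$ vote for the least $a$ with $y_c\in A_a$. Let $h(y)\in\mathbb Z_{\ge0}^m$ be the vector of vote counts. Then
$$\max_a h_a(y)\ge B/m\ge r^3,\qquad \|h(y)-h(y')\|_1\le2D(y,y').\tag{5}$$
For each $a$ with $A_a\neq\emptyset$, define $z^a(y)\in\mathbb Z_{\ge0}^B$ by
$$z^a_c(y)=\max\{0,\ r^3-D(y_c,A_a)\}.$$
Coordinate $c$ is a 1-Lipschitz function of $y_c$ alone, so
$$\|z^a(y)-z^a(y')\|_1\le D(y,y').\tag{6}$$

We define one chart $g'_{\sigma,\tau}$ for each pair $(\sigma,\tau)\in\mathcal S\times\mathcal T$. On input $y$:

1. Let $a=\sigma(h(y))$.
2. Let $c=\tau(z^a(y))$.
3. Let $p$ be a point of $A_a$ nearest to $y_c$, and return $g_a(p)$.

The chart is undefined at $y$ if step 1 or step 2 is undefined. There are at most $r^{10}$ charts. Step 2 ensures $z^a_c(y)\ge1$, so $D(p,y_c)<r^3$. This proves the last assertion of the lemma.

The domains cover $X^B$. Indeed, by (5), some $\sigma$ is defined at $h(y)$. Its value $a$ received a vote, so $z^a(y)$ has a coordinate equal to $r^3$. Hence some $\tau$ is defined at $z^a(y)$.

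Finally, suppose that $g'_{\sigma,\tau}$ is defined at $y$ and $y'$, with $D(y,y')\le r$. By (5), step 1 returns the same $a$ for both. By (6), step 2 then returns the same $c$. The two points $p,p'\in A_a$ of step 3 satisfy
$$D(p,p')\le2r^3+r\le r^4,$$
so $g_a(p)=g_a(p')$. ∎

**Iterating the reduction.** Fix integers $r_0\ge r_*$ and $T\ge1$. Put $r_{i+1}=r_i^4$, and let $I$ be the least index with $r_I\ge\max\{d+1,4T\}$. Then
$$r_I\le\max\{r_0,\ (d+1)^4,\ (4T)^4\}.\tag{7}$$
Let $X_I=\mathbb Z^d_\infty$, and let $\mathcal A_I$ be the atlas of Lemma 2.3 at radius $r_I$. It is in particular an $(r_I^{10},r_I)$-atlas. For $i=I-1,\dots,0$ in turn, Lemma 4.2 with $r=r_i$ gives an $(r_i^{10},r_i)$-atlas $\mathcal A_i$ on
$$X_i=X_{i+1}^{B_i},\qquad B_i=r_i^{43}.$$
For each $i$ we may regard $X_0$ as $X_i^{P_i}$, where
$$P_i=(r_0r_1\cdots r_{i-1})^{43}\le r_i^{43/3}\le r_i^{15}.$$

Apply the last assertion of Lemma 4.2 at levels $0,\dots,i-1$ in succession. Passing to a component does not increase distances, and the displacements add up to at most $\sum_{h<i}r_h^3\le r_i/4$. This gives the following property.

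> **(★)** Suppose that $g\in\mathcal A_0$ is defined at $y$, and let $0\le i\le I$. Write $y=(y_1,\dots,y_{P_i})\in X_i^{P_i}$. There are $\tilde g\in\mathcal A_i$, $c\in[P_i]$, and $p\in\operatorname{dom}\tilde g$ with $D(p,y_c)\le r_i/4$ and $g(y)=\tilde g(p)$.

Put $P=P_I$ and $\rho=(d+2)r_I$, so that $X_0=(\mathbb Z^d_\infty)^P$. Property (★) at $i=I$, together with Lemma 2.3, shows that
$$\min_c\|g(y)-y_c\|_\infty\le\rho\qquad\text{for all }g\in\mathcal A_0\text{ and }y\in\operatorname{dom}g.\tag{8}$$

*Proof of Theorem 3.3.* Take $r_0=r_*$. Let $F(y)$ be the value at $y$ of the first chart of $\mathcal A_0$ that is defined there. The bounds on $P$ and $\rho$ follow from (7), and property 1 is (8).

For property 2, fix a ball of radius $t\le T$, and let $i\le I$ be the least index with $r_i\ge4t$. To each point of the ball, assign a pair $(\tilde g,c)$ given by (★) at level $i$. If $y$ and $y'$ receive the same pair, their associated points $p,p'$ are at distance at most $r_i/4+2t+r_i/4\le r_i$. Hence $F(y)=F(y')$.

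The number of values on the ball is therefore at most $r_i^{10}P_i\le r_i^{25}$. Since $r_i\le\max\{r_*,(4t)^4\}$, this is $O((t+1)^{100})$. ∎

*Proof of Theorem 1.4.* Take $r_0=\max\{r_*,\lambda\}$ and $T=1$. Map $z\in\mathbb Z^d$ to the point $y(z)\in X_0$ with
$$y_c(z)=\big(\lfloor(z_i+c)/P\rfloor\big)_{i\in[d]},\qquad c=0,\dots,P-1.$$
As in (2), we have $D(y(z),y(z'))\le\|z-z'\|_1$ and $\|Py_c(z)-z\|_\infty\le P$.

Color $z$ by the first chart $g\in\mathcal A_0$ that is defined at $y(z)$. This uses at most $r_0^{10}=O(\lambda^{10})$ colors. On a $\lambda$-cluster of color $g$, the value $u=g(y(z))$ is constant. By (8), every point of the cluster is within $\ell_\infty$ distance $P(\rho+1)$ of $Pu$. The $\ell_1$ diameter is thus at most $2dP(\rho+1)$, which is $(2d\lambda)^{O(1)}$ by (7). ∎

We now return to the selection lemma. A random min-wise rule, in the style of Broder [Bro97], is stable with constant probability, and Newman's sampling argument [New91] shortens its seed. We then compute candidate seeds from the input itself, as the signs of a sum of many terms. The terms are chosen by a variant of the method of conditional expectations [ES73]. Each term must work for *all* possible choices of the earlier terms, so a change in one term does not propagate to the later ones.

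*Proof of Lemma 4.1.* Set
$$b=2\ell,\quad N=2^b,\quad j=16b^2r^2+1,\quad w=j+r,\quad q=2\ell w+1,\quad k=6bj^2.$$
Then $q$ and $k$ have the stated orders.

For $z$ in the given space, let $L_c(z)=\{i:z_i\ge c\}$. The sets $L_1(z)\supseteq\dots\supseteq L_q(z)$ are nonempty, and
$$\|z-z'\|_1=\sum_{c\ge1}|L_c(z)\,\triangle\,L_c(z')|.\tag{9}$$
Everything we construct depends on $z$ only through $L_1(z),\dots,L_q(z)$, for which there are at most $Q=(q+1)^m$ possibilities. Since $\ell\ge10$ and $m,r\le2^\ell$, we have $q+1\le134\ell^34^\ell\le e^{3\ell}$. Therefore
$$8\ln Q\le24\ell\,2^\ell<N.\tag{10}$$

*Step 1: a short list of rules.* A *rule* $\omega$ consists of an ordering of $[m]$ and a threshold
$$t\in\{(2e-1)w+1:\ e\in[\ell]\}.$$
Its output $\omega(z)$ is the first element of $L_t(z)$. For $0\le a\le w$, call $\omega$ *$a$-safe at $z$* if the first element of $L_{t-a}(z)$ belongs to $L_{t+a}(z)$. An $a$-safe rule is $a'$-safe for every $0\le a'\le a$.

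If $\|z-z'\|_1\le r$, then $L_{t+r}(z)\subseteq L_t(z')\subseteq L_{t-r}(z)$. Consequently,
$$\omega\text{ is }r\text{-safe at }z\ \text{ and }\ \|z-z'\|_1\le r\quad\Longrightarrow\quad\omega(z')=\omega(z).\tag{11}$$

By the inequality of arithmetic and geometric means, a uniformly random rule is $w$-safe at $z$ with probability
$$\frac1\ell\sum_{e=1}^{\ell}\frac{|L_{2ew+1}(z)|}{|L_{2(e-1)w+1}(z)|}\ \ge\ \Big(\frac{|L_q(z)|}{|L_1(z)|}\Big)^{1/\ell}\ \ge\ m^{-1/\ell}\ \ge\ \frac12.$$
Draw $N$ independent rules $\omega_u$, indexed by $u\in\{\pm1\}^b$. By Hoeffding's inequality, the probability that fewer than $N/4$ of them are $w$-safe at a given $z$ is at most $\exp(-N/8)$. By (10) and a union bound, we can fix the rules so that at least $N/4$ are $w$-safe at every $z$.

For $0\le\theta\le j$, let
$$G_\theta(z)=\{u\in\{\pm1\}^b:\ \omega_u\text{ is }(w-\theta)\text{-safe at }z\}.$$
Then $G_0(z)\subseteq\dots\subseteq G_j(z)$ and $|G_0(z)|\ge N/4$. The set $G_j(z)$ indexes the rules that are $r$-safe at $z$.

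The set $G_\theta(z)$ depends only on the sets $L_c(z)$ with $c=t\pm(w-\theta)$ for some threshold $t$. Thresholds are $2w$ apart, and $0<w-\theta<w$ for $\theta\in[j]$. So no level $c$ is used by two different $\theta\in[j]$. By (9),
$$\#\{\theta\in[j]:\ G_\theta(z)\ne G_\theta(z')\}\le\|z-z'\|_1.\tag{12}$$

*Step 2: a failure probability.* Given matrices $v_1,\dots,v_j\in\{\pm1\}^{k\times b}$, let $S=v_1+\dots+v_j$. For $G\subseteq\{\pm1\}^b$, call a row of $S$ *good for $G$* if all its entries exceed $r$ in absolute value and its vector of signs lies in $G$.

Let $\phi_G(v_1,\dots,v_\theta)$ be the probability that no row is good for $G$ when $v_{\theta+1},\dots,v_j$ are independent and uniform. Enlarging $G$ cannot increase this probability.

Suppose that all $j$ matrices are uniform. Each entry of $S$ is an odd integer, and takes any particular value with probability at most $1/\sqrt j$. It therefore lies in $[-r,r]$ with probability at most $(r+1)/\sqrt j\le1/(2b)$. The signs of the entries are uniform and independent of their absolute values. So each row is good for $G_0(z)$ with probability at least $\frac12\cdot\frac14$. The rows are independent and $(7/8)^6<1/2$, so with no matrix fixed,
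$$\phi_{G_0(z)}(\,)\le(7/8)^k<2^{-bj^2}=N^{-j^2}.\tag{13}$$

*Step 3: choosing the matrices.* We construct, in order, lists $V_1,\dots,V_j$ of $N$ matrices each. The lists do not depend on $z$. Given $V_1,\dots,V_{\theta-1}$, call a matrix $v$ *suitable for $G$* if
$$\phi_G(p,v)\le2N^{\theta-1}\phi_G(p)\qquad\text{for every }p\in V_1\times\dots\times V_{\theta-1}.$$
For uniform $v$ we have $\mathbb E\,\phi_G(p,v)=\phi_G(p)$. By Markov's inequality and a union bound over $p$, a uniform $v$ is suitable for a given $G$ with probability at least $1/2$.

There are at most $Q$ sets of the form $G_\theta(z)$, and $Q2^{-N}<1$ by (10). Hence some list $V_\theta$ of $N$ matrices contains a suitable matrix for each of these sets. Fix such a list, and let $v_\theta(z)$ be its first matrix that is suitable for $G_\theta(z)$. Note that $v_\theta(z)$ depends on $z$ only through $G_\theta(z)$.

Fix $z$, and drop it from the notation. Suitability and the inclusion $G_{\theta-1}\subseteq G_\theta$ give
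$$\phi_{G_\theta}(v_1,\dots,v_\theta)\le2N^{\theta-1}\phi_{G_\theta}(v_1,\dots,v_{\theta-1})\le N^{\theta}\,\phi_{G_{\theta-1}}(v_1,\dots,v_{\theta-1}).$$
Chaining these inequalities and using (13), we obtain
$$\phi_{G_j}(v_1,\dots,v_j)\le N^{j^2}\phi_{G_0}(\,)<1.$$
No randomness remains on the left side, so it equals zero. Thus, for every $z$, the matrix $S(z)=\sum_\theta v_\theta(z)$ has a row that is good for $G_j(z)$.

*Step 4: the charts.* For $\sigma\in[k]$, the chart $g_\sigma$ is defined at $z$ when row $\sigma$ of $S(z)$ is good for $G_j(z)$. Its value there is $\omega_u(z)$, where $u$ is the sign vector of that row. By Step 3, the domains cover the space. Each value lies in $L_t(z)$ for some $t\ge1$, so it is a positive coordinate of $z$.

Suppose that $g_\sigma$ is defined at $z$ and $z'$, with $\|z-z'\|_1\le r$. By (12), at most $r$ of the matrices $v_\theta$ differ between $z$ and $z'$. Corresponding entries of $S(z)$ and $S(z')$ therefore differ by at most $2r$. In row $\sigma$, all entries of both matrices exceed $r$ in absolute value, so the two sign vectors are the same vector $u$. The rule $\omega_u$ is $r$-safe at $z$, and (11) gives $g_\sigma(z)=g_\sigma(z')$. ∎

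## 5 Lower bound for summation

The lower bound allows approximate privacy and is stated in the bounded DP setting.

**Theorem 5.1.** *Let $\varepsilon,\delta\in[0,1]$ and $\beta<1$. Suppose that $M:(\{0,1\}^d)^n\to\mathbb R^d$ is $(\varepsilon,\delta)$-DP in the bounded setting and $(\alpha,\beta)$-accurate with $\alpha<n/2$. Then for every $k\in[d]$,*
$$R(M)\ge(1-\beta)\log(k+1)-6k(\varepsilon^2+\delta).$$
*The same bound holds for mechanisms defined only on rows with at most one 1, provided that $\alpha<\lfloor n/d\rfloor/2$.*

Taking $k=\lfloor K\rfloor$ gives the following.

**Corollary 5.2.** *Under the hypotheses of Theorem 5.1, with $K=\min\{d,1/\varepsilon^2,1/\delta\}$,*
$$R(M)\ge(1-\beta)\log K-12.$$

The proof uses a version, for approximate privacy, of the information bound in [MMPRTV10].

**Lemma 5.3.** *Let $V_1,\dots,V_k$ be independent, each taking at most two values. Let $Y$ be the output, on $V=(V_1,\dots,V_k)$, of a finite-valued mechanism that is $(\varepsilon,\delta)$-DP with respect to changing one $V_i$, where $\varepsilon\le1$. Then $I(V;Y)\le6k(\varepsilon^2+\delta)$ bits.*

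*Proof of Theorem 5.1.* We use the grid of datasets from [CSV25]. For $v\in\{0,\dots,n\}^k$, let $x^v$ have ones in the first $v_i$ positions of column $i$, for each $i\le k$, and zeros elsewhere. Changing one $v_i$ by one changes one row.

For $z\in[0,n]^k$, obtain $V$ by rounding each $z_i$ independently to $\lfloor z_i\rfloor$ or $\lceil z_i\rceil$, preserving its mean. Run $M$ on $x^V$. Let $A$ be the event that the error is at most $\alpha$, so that $\Pr[A]\ge1-\beta$. Let $Y\in\{0,1\}^k$ record which of the first $k$ output coordinates exceed $n/2$.

The functions $Q_y(z)=\Pr[Y=y\text{ and }A]$ are continuous in $z$. Hence the sets
$$C_y=\{z:\ Q_y(z)=\max_{y'}Q_{y'}(z)\},\qquad y\in\{0,1\}^k,$$
are closed and cover the cube. Since $\beta<1$, the function $Q_y$ is positive on $C_y$.

If $z_i=0$, then $A$ forces $Y_i=0$. If $z_i=n$, then $A$ forces $Y_i=1$. So no $C_y$ meets two opposite facets, and Theorem 2.4 gives a point $z$ lying in $k+1$ of these sets. At this point, every value of $Y$ has probability at most $1/(k+1)$ conditional on $A$. Thus
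$$H(Y)\ge\Pr[A]\cdot H(Y\mid A)\ge(1-\beta)\log(k+1).$$
By Lemma 5.3,
$$H(Y\mid V)=H(Y)-I(V;Y)\ge(1-\beta)\log(k+1)-6k(\varepsilon^2+\delta).$$
For some $v$, the entropy $H(Y\mid V=v)$ is at least this large. Since $Y$ is a function of the output, so is $H(M(x^v))$. Lemma 2.1 now gives the bound on $R(M)$.

For rows with at most one 1, give each column its own set of $n'=\lfloor n/d\rfloor$ rows, and repeat the argument with $n'$ in place of $n$. ∎

*Proof of Lemma 5.3.* The chain rule and independence give $I(V;Y)\le\sum_iI(V_i;Y\mid V_{-i})$. Fix $i$ and a value of $V_{-i}$. We may assume that $V_i$ takes two values, with probabilities $1-p$ and $p$ in $(0,1)$. Let $P_0,P_1$ be the corresponding laws of $Y$, and put $\bar P=(1-p)P_0+pP_1$.

Relative entropy in nats is at most the $\chi^2$-divergence, and $\bar P\ge p(1-p)(P_0+P_1)$. So the mutual information between $V_i$ and $Y$, in nats, is at most
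$$p(1-p)\sum_y\frac{(P_1(y)-P_0(y))^2}{\bar P(y)}\ \le\ \sum_y\frac{(P_1(y)-P_0(y))^2}{P_0(y)+P_1(y)}.$$

Let $a_y\le b_y$ be the numbers $P_0(y),P_1(y)$ in increasing order, and put $\xi_y=\max\{0,b_y-e^\varepsilon a_y\}$. Privacy, applied in both directions, gives $\sum_y\xi_y\le2\delta$. Since $b_y-a_y\le(e^\varepsilon-1)a_y+\xi_y$,
$$\frac{(b_y-a_y)^2}{a_y+b_y}\le\frac{2(e^\varepsilon-1)^2a_y^2+2\xi_y^2}{a_y+b_y}\le(e^\varepsilon-1)^2a_y+2\xi_y.$$
For $\varepsilon\le1$ we have $(e^\varepsilon-1)^2\le3\varepsilon^2$. The sum over $y$ is therefore at most $3\varepsilon^2+4\delta$ nats, which is at most $6(\varepsilon^2+\delta)$ bits. Averaging over $V_{-i}$ and summing over $i$ proves the lemma. ∎

*Proof of Corollary 1.3.* For the lower bound, apply Corollary 5.2 with $\beta=1/2$ at any dataset size $n>2\alpha$.

For the upper bound, recall that replacing a row is a deletion followed by an insertion. So a mechanism that is $(\varepsilon/2)$-DP or $(0,\delta/2)$-DP in the unbounded setting is $(\varepsilon,\delta)$-DP in the bounded setting. Three such mechanisms have error independent of $n$:

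- the mechanism of [CSV25, Corollary 3.2], with $\log d+O(1)$ bits;
- the mechanism of our Corollary 3.2 with $s=1$, with $O(\log(2/\varepsilon))$ bits;
- when $\delta>0$, the mechanism of Proposition 3.4, with $\log(1/\delta)+O(1)$ bits.

The best of these uses $O(1+\log K)$ bits. ∎

## References

[Bro97] A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

[CMY23] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

[CSV25] C. L. Canonne, F. E. Su, and S. P. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025. Numbering follows the version of November 4, 2024.

[CT06] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

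[DPVV23] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

[DS11] A. Dranishnikov and M. Sapir. On the dimension growth of groups. *Journal of Algebra* 347, 2011. Numbering follows the revised version, arXiv:1008.3868.

[ES73] P. Erdős and J. L. Selfridge. On a combinatorial game. *Journal of Combinatorial Theory, Series A* 14, 1973.

[Ghe26] S. Ghentiyala. Efficient derandomization of differentially private counting queries. arXiv:2510.16959.

[GKKM26] S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.

[GL20] S. L. Garfinkel and P. Leclerc. Randomness concerns when deploying differential privacy. *WPES*, 2020.

[HM25] M. Hopkins and S. Moran. The role of randomness in stability. arXiv:2502.08007.

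[HW41] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[KP26] N. P. Kalinin and R. Pagh. Dithered Gaussian mechanism for randomness-efficient differential privacy. arXiv:2607.06320.

[KY76] D. E. Knuth and A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*. Academic Press, 1976.

[MMPRTV10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters* 39, 1991.

[WDPRV22] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding. arXiv:2211.02694.
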